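# High-Order Flow Matching on Arbitrary Paths: The Sharp Price of Simulation-Free Few-Step Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order flow matching regresses several time derivatives of a prescribed conditional path, in the hope of sampling in few steps without distillation. We determine what this approach achieves in the worst case when the path, the order and the sampler are all free. For data on $\{0,1\}^d$ and every $N\le d$, we construct a path on which $N$ evaluations sample any distribution to Hellinger error $\widetilde O(d\eta/\sqrt N)$, where $\eta$ is the regression error. No path has a better rate. In particular, one evaluation suffices at polynomial accuracy, although Gaussian paths require $\widetilde\Omega(\sqrt d)$.

The obstruction to few-step generation is computational. We measure the size of a field by its calls to the next-bit conditionals of the data. The least size for an $N$-step model, over all paths and orders, is $\exp(\widetilde\Theta(d/N))$. Even on data whose Gaussian-path velocity has polynomial size, every model with $d^{1/2-c}$ steps can require size $\exp(d^{2c-o(1)})$.

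## 1 Introduction

We determine how few sampling steps a simulation-free generative model can use, and what the saving costs. Flow matching [Lipman et al., 2022, Albergo and Vanden-Eijnden, 2022] trains by one least-squares regression but samples by many network evaluations. Distillation [Salimans and Ho, 2022] reduces the evaluations, but its targets must be produced by an earlier model.

Su et al. [2025] develop another route. Their model regresses the first $K$ time derivatives of the conditional path, so its targets stay explicit and one evaluation returns $K$ vectors. They ask whether this information reduces the number of evaluations. For the usual Gaussian path, about $\sqrt d$ evaluations are now known to be necessary and sufficient [Xun and Price, 2026, Chen et al., 2026, Wang and Zhang, 2026]. These results leave the path itself unexamined. On a general path, the position and its $K$ derivatives can be prescribed independently. The question of Su et al. therefore concerns every generative model trained by one regression on corrupted data.

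**Contributions.** We answer the question in this generality.

- **One Evaluation Suffices.** We give an explicit high-order model that samples every distribution in any prescribed number of steps, including one (Theorem 3.1). Its tolerance to regression error is optimal among all paths (Theorem 4.1). The optimal number of evaluations for error $\delta$ is $\widetilde\Theta(1+(d\eta/\delta)^2)$. On the Gaussian path it is $\widetilde\Theta(\sqrt d+(d\eta/\delta)^2)$.

- **Every Path Pays Exponentially.** An $N$-step model whose field has size $Q$ must satisfy $N\log Q=\widetilde\Omega(d)$, even with polynomially many parallel evaluations per step (Theorem 4.2). Our construction attains this bound. On a family where all Gaussian-path fields have polynomial size, every model still satisfies $N^2\log Q\ge d^{1-o(1)}$ (Theorem 4.3).

**Organization.** Section 2 defines the model, Section 3 gives the construction, and Section 4 states the lower bounds. Section 5 discusses their scope. Appendix A credits earlier work, and Appendices B to E contain the proofs.

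**Notation.** We write $[n]=\{1,\dots,n\}$ and $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Recall that $\mathrm{TV}\le H$ and $H^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$. Constants $c,C>0$ are universal unless subscripted. Tildes hide logarithmic factors.

## 2 Preliminaries

**High-Order Flow Matching.** Let $Y\sim q$ be a data point and $X_0$ independent Gaussian noise. A conditional path $X_t=\psi_t(X_0\mid Y)$ joins $X_0$ to $Y$. The $K$-order loss regresses $\mathrm{col}(\partial_tX_t,\dots,\partial_t^KX_t)$ on $(t,X_t)$. We allow any law for $t$, additional state coordinates, and paths that are not invertible in $X_0$. Only the joint law of input and target matters, which leads to the following definition.

**Definition 2.1** (Scheme). A *scheme* consists of two objects, neither depending on $q$.

1. A Markov kernel maps a data point $Y$ to an input $X$ and a target $V$ with $\|V\|\le1$. Both take values in Euclidean spaces of arbitrary dimension.
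2. A randomized sampler evaluates a learned field $\widehat u$ in at most $N\ge1$ adaptive rounds, at most $M$ times in total. Its other computation is unrestricted. Its output law is $\widehat q$.

The exact field and the risk are
$$u_q(x):=\mathbb E[V\mid X=x],\qquad \mathcal R_q(\widehat u):=\mathbb E\|\widehat u(X)-u_q(X)\|^2 .$$
The scheme is *$(\eta,\delta)$-sound* for $q$ if $\mathcal R_q(\widehat u)\le\eta^2$ implies $H(\widehat q,q)\le\delta$. Throughout, $0<\eta\le1$.

The risk equals the excess least-squares loss. Soundness thus says that successful training guarantees successful sampling.

**Remark 2.1** (Gaussian Paths). Let $X_t=\mu_tY+\sigma_tX_0$ and $m=\mathbb E[Y\mid X_t=x]$. The $k$-th regression function is $\mu_t^{(k)}m+\sigma_t^{(k)}(x-\mu_tm)/\sigma_t$. For data in $[-1,1]^d$, every order therefore reduces to the bounded target $V=Y/\sqrt d$. With this normalization and fixed terminal smoothing, the optimal evaluation count of Wang and Zhang [2026] reads $\widetilde\Theta(\sqrt d+(d\eta/\delta)^2)$.

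**Size of a Field.** We measure size relative to an oracle $F$ that describes the data law $q_F$. An *oracle model* is a distribution over such oracles. Fields may call $F$, while the sampler sees only the field.

**Definition 2.2** (Size). A scheme has *size $Q$* at accuracy $\eta$ in an oracle model if there is a list of at most $2^Q$ algorithms $g_a$, each making at most $Q$ oracle calls per input, such that
$$\mathbb E_F\min_a\mathcal R_{q_F}(g_a^F)\le\eta^2/4 .$$
It has *next-bit size $Q$* if one list satisfies $\min_a\mathcal R_{q_F}(g_a^F)\le\eta^2/4$ for every table $F$ of conditionals $q(y_i=1\mid y_{<i})$ on $\{0,1\}^d$.

The index $a$ may depend on $F$ arbitrarily. The definition covers networks with $Q$ bits of trained weights, $Q$ embedded copies of a perfect reference model, and unlimited fixed computation.

## 3 Few-Step High-Order Flow Matching

### 3.1 Construction

Fix $N\in[d]$ and $K\ge100$. Pad the data with zeros and split it into blocks $Y_1,\dots,Y_N$ of $b=\lceil d/N\rceil$ bits. Choose unit vectors $c_s\in\mathbb R^{200b}$, $s\in\{0,1\}^b$, with $|\langle c_s,c_{s'}\rangle|\le1/8$ for $s\ne s'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

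Identify $\mathbb T=\mathbb R/\mathbb Z$ with $(-1/2,1/2]$. For $\omega=(\omega_1,\dots,\omega_K)\in(\mathbb T^{b+1})^K$, define
$$\theta_k(s):=\langle\omega_k,(1,s)\rangle \bmod 1,\qquad \tau:=2^{-b}K^{-4/3},\qquad L:=2\log\frac1{2\tau}.$$

**Training Pair.**

1. Draw $i\in[N]$, $\kappa\in[K]$ and $\omega$ uniformly. Draw $\xi$ with density $1/(L|\xi|)$ on $\tau\le|\xi|\le1/2$.
2. Change the first coordinate of $\omega_\kappa$ so that $\theta_\kappa(Y_i)=\xi$.
3. Set $X=(i,Y_{<i},\omega)$ and $V=\mathrm{col}(V_1,\dots,V_K)$, where $V_\kappa=\mathrm{sign}(\xi)\,c_{Y_i}$ and all other $V_k$ are zero.

**Sampler.** For $i=1,\dots,N$, draw a fresh uniform $\omega$ and evaluate $v=\widehat u(i,\widehat Y_{<i},\omega)$. Form
$$\Psi_{k,s}(v):=\big(4|\langle v_k,c_s\rangle|-3\|v_k\|\big)_+ .$$
Draw $(k,s)$ with probability proportional to $\Psi_{k,s}(v)^2$, and set $\widehat Y_i=s$. If $\Psi(v)=0$, set $\widehat Y_i=0$.

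To see why this works, let $p$ be the conditional law of the block. The $k$-th component of the exact field is proportional to $\sum_sp(s)c_s/\theta_k(s)$, apart from the cutoff $\tau$. A large component is usually dominated by one term. Conditional on the magnitude of that term, its index has law close to $p$.

**Proposition 3.1** (Realization as a Conditional Path). This regression is $K$-order flow matching with independent coupling, in state dimension $O(Kd)$, for a path that is polynomial in $t$.

*Proof.* Generate $(\kappa,\omega,\xi)$ from the coordinates of $X_0$, and pad all vectors to a common dimension. At $t_i=i/(N+1)$, prescribe the position $(Y_{<i},\omega)$ and the derivatives $V_1,\dots,V_K$ from the training pair with index $i$. Prescribe $X_0$ at time $0$ and $Y$ at time $1$. Hermite interpolation gives the path. Take $t$ uniform on $\{t_i\}$. □

### 3.2 Sampling Guarantee

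**Theorem 3.1** (Sampling in Any Number of Steps). The scheme uses $N$ evaluations. For every $q$ on $\{0,1\}^d$ and every measurable $\widehat u$,
$$H^2(\widehat q,q)\le C(\log K)^5\Big(\frac{d^2}{N}\,\mathcal R_q(\widehat u)+\frac{N}{K^{1/3}}\Big).$$
Moreover, $u_q$ is computed exactly by fewer than $2^{\lceil d/N\rceil}$ calls to the next-bit conditionals.

*Proof.* Appendix B gives the proof. □

With $K=\lceil C(N/\delta^2)^4\rceil$, the scheme is $(\eta,\delta)$-sound for $\eta=c\,\delta\sqrt N/(d\log^{5/2}K)$. When $N=1$, the order does not depend on $d$, and the field is evaluated once at pure noise. Bounded continuous data can be treated after quantization.

## 4 Sharp Limits of High-Order Flow Matching

The lower bounds in this section hold for every scheme, and hence for every path, order and sampler.

### 4.1 Optimal Accuracy

**Theorem 4.1** (Accuracy Lower Bound). Let $d$ be large and $2^{-d/10}\le\delta\le1/4$. A scheme that is $(\eta,\delta)$-sound for all $q$ on $\{0,1\}^d$ satisfies
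$$M\ge c\,(d\eta/\delta)^2 .$$

*Proof.* Appendix C gives the proof. □

Suppose $\eta$ and $\delta$ are inverse polynomial and $(d\eta/\delta)^2\le d/\mathrm{polylog}(d)$. Theorems 3.1 and 4.1 then identify the optimal evaluation count as $\widetilde\Theta(1+(d\eta/\delta)^2)$. Thus the accuracy term in Remark 2.1 is universal, while a change of path removes the $\sqrt d$ term.

### 4.2 Optimal Size

**Theorem 4.2** (Steps versus Size). Let $d\ge2$. Suppose a scheme is $(\eta,1/2)$-sound for all $q$ on $\{0,1\}^d$ and has next-bit size $Q$ at accuracy $\eta$. Then
$$N\cdot\log(QMd/\eta)\cdot\log(Md/\eta)\ge c\,d .$$

*Proof.* Appendix D gives the proof. □

For polynomial $M$ and $1/\eta$, the least possible $\log Q$ therefore lies between $\Omega(d/(N\log d))-O(\log d)$ and $\lceil d/N\rceil$.

**Remark 4.1** (Separation from Distillation). The autoregressive sampler, viewed as a function of its seed, makes $d$ oracle calls. A second regression on its outputs therefore has a one-step solution of size $d$. With one simulation-free regression, the required size is $\exp(\Omega(d/\log d))$.

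### 4.3 Data with a Tractable Gaussian Velocity

Theorem 4.2 also makes Gaussian-path fields large on some data, since they permit $\widetilde O(\sqrt d)$ steps. One may hope to do better on data for which ordinary flow matching is tractable. The next theorem rules this out in the worst case. A *Gaussian scheme* has input $(t,\mu_tY+\sigma_tX_0)$ and any target.

**Theorem 4.3** (No Efficient Path Beats $\sqrt d$). There is a universal $\gamma_0>0$ with the following property. For every $A\ge1$, all large $d$ and every $Q\ge d$, some oracle model on $[-1,1]^d$ satisfies:

1. The law $q_F$ can be sampled exactly with at most $\sqrt d$ oracle calls.
2. Every Gaussian scheme has size $O(\sqrt d/\eta^2)$ at every accuracy $\eta\ge d^{-A}$.
3. Consider any scheme with $M\le d^A$ and size $Q$ at accuracy $\eta\ge d^{-A}$, and any $\gamma\in[0,\gamma_0]$. Suppose that for every $F$, $\mathcal R_{q_F}(\widehat u)\le\eta^2$ implies $\mathrm{TV}(\widehat q,\,q_F*N(0,\gamma^2I))\le1/2$. Then
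$$N^2\log Q\ge d\,\exp\big(-C_A\sqrt{\log d\,\log\log d}\big).$$

*Proof.* Appendix E gives the proof. □

On this family, first-order flow matching has polynomial size and samples the smoothed law in $\widetilde O(\sqrt d)$ steps [Chen et al., 2026, Wang and Zhang, 2026]. No scheme of size $\exp(d^{o(1)})$ improves the exponent $1/2$.

## 5 Discussion, Limitation, and Open Question

The order $K$ enters our results only through the number of vectors that an evaluation returns. With a suitable path, these vectors suffice for one-step sampling at polynomial accuracy. However, the corruption is chosen without knowledge of $q$, so the field must search through many candidate continuations. Distillation avoids this search because its training pairs depend on a model of $q$.

The results have the following limitations.

- The sampler in Theorem 3.1 uses a fixed nonlinear readout in place of a Taylor step. Its field may be hard to compute even for simple data, so we do not propose it as a practical method.
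- The size bounds are worst-case statements relative to an oracle. They are not unconditional circuit lower bounds.
- The lower bounds concern total variation and Hellinger error.
- Each training pair uses one data point and a bounded target. Minibatch couplings, learned encoders and self-generated targets fall outside the model.

It remains open whether minibatch couplings can reduce the exponential size, and whether the dependence on $\log Q$ in Theorem 4.3 is tight for all $N$.

## 6 Concluding Remarks

We characterized few-step generation by a single simulation-free regression. Sampling every distribution in $N$ evaluations requires accuracy about $\delta\sqrt N/d$ and next-bit size $\exp(\widetilde\Omega(d/N))$. One explicit high-order model meets both bounds up to logarithmic factors. Related work is discussed in Appendix A.

# Appendix

## A Related Work

**Evaluation Complexity.** Xun and Price [2026] prove the $\widetilde\Omega(\sqrt d)$ bound for Gaussian scores. Chen et al. [2026] and Wang and Zhang [2026] match it and find its dependence on score accuracy. Anari et al. [2024, 2025] and Kou and Wang [2026] study parallel rounds, and Chen and Wang [2026] compare Gaussian, uniform and masked corruptions. These bounds concern specified corruptions. Our proof of Theorem 4.1 adapts the argument of Wang and Zhang and of Chen et al., which spreads mass over codebooks of many sizes and caps likelihood ratios. We show that it needs no property of the corruption. Appendix D applies the same spreading at every node of a tree.

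**Obstructions to Few-Step Models.** Tsimpos et al. [2026] study when independent endpoints admit straight flows. Ghio et al. [2024] and Montanari and Vu [2025] study computational obstacles for particular denoisers. Theorems 4.2 and 4.3 apply to all corruptions and samplers at once.

**Tools.** Dividing probabilities by uniform variables and recovering a dominant term is precision sampling [Andoni et al., 2011, Jowhari et al., 2011]. Section 3 turns this heavy-tailed sketch into a bounded regression with a stable readout. Appendix E combines wiretap coding [Wyner, 1975] with multilevel coding [Imai and Hirakawa, 1977]. Layered decoding with layered secrecy appears in Zou et al. [2015]. We need the number of layers to grow almost as the square root of the length.

## B Proof of Theorem 3.1

### B.1 Auxiliary Lemmas

Write $\ell=\log K$, so that $2\ell\le L\le2b+3\ell$. Let $\mu(\Psi)$ be the law of the block chosen from a nonnegative array $\Psi$.

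**Lemma B.1** (Stable Readout). The map $v\mapsto\Psi(v)$ is positively homogeneous and $10$-Lipschitz. If $v_k=zc_s$, then row $k$ of $\Psi(v)$ equals $|z|$ at $s$ and zero elsewhere. For nonnegative arrays with $\Psi\ne0$,
$$H(\mu(\Psi),\mu(\Psi'))\le2\|\Psi-\Psi'\|/\|\Psi\| .$$

*Proof.* Two positive entries in one row would give $\|c_s\pm c_{s'}\|>3/2$ for some sign, and hence $|\langle c_s,c_{s'}\rangle|>1/8$. So each row has at most one positive entry. Each entry is $7$-Lipschitz in $v_k$, which gives the constant $7\sqrt2<10$. Homogeneity and the formula for $zc_s$ follow by substitution.

For the last claim, the square roots of the laws of $(k,s)$ are $\Psi/\|\Psi\|$ and $\Psi'/\|\Psi'\|$. Their distance obeys the stated bound. If $\Psi'=0$, the bound is trivial. □

**Lemma B.2** (One Block). Fix $i$ and a prefix. Let $p$ be the conditional law of the block, $\mathcal R$ the conditional risk, and $\widehat p$ the law of the sampled block. Then
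$$H^2(\widehat p,p)\le C\ell^2\,(L^2\mathcal R+K^{-1/3}).$$

*Proof.* All probabilities below refer to uniform $\omega$. Put
$$z_k(s)=\frac{p(s)\mathbf 1\{|\theta_k(s)|\ge\tau\}}{\theta_k(s)},\qquad S_k=\sum_sz_k(s)c_s,\qquad \rho=\frac1{KL}\sum_{k,s}|z_k(s)| .$$
The training input has density $\rho$. Bayes' rule gives $u=S/(KL\rho)$ where $\rho>0$, and $\mathcal R=\mathbb E[\rho\|\widehat u-u\|^2]$.

The phases $\theta_k(s)$ are uniform, pairwise independent in $s$, and independent across $k$. Hence $z_k(s)$ is symmetric. Apart from an atom at zero, $|z_k(s)|$ has density $2p(s)/x^2$ on $[2p(s),p(s)/\tau]$. Call a term *loud* if $|z_k(s)|>a:=K^{2/3}$, and *quiet* otherwise. Let $\Psi^*$ be the array of loud magnitudes, with zeros elsewhere.

**Step 1: Loud Terms.** Define an ideal array with independent rows. A row is zero with probability $1-2/a$. Otherwise it has one entry, at an index with law $p$, whose magnitude is independent of the index and has density $a/x^2$ on $(a,\infty)$. Given that the ideal array is nonzero, the readout has law exactly $p$.

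A true row is zero with probability at least $1-2/a$. On rows with one entry, its law is dominated by the ideal law. By pairwise independence, these rows have mass at least $2/a-2^{b+1}\tau-4/a^2$. Each row is thus within $6/a^2$ of ideal in total variation, and $\Psi^*$ is within $6K^{-1/3}$ of the ideal array.

Since $K/\ell\ge a$, some ideal entry exceeds $K/\ell$ except with probability $(1-2\ell/K)^K\le K^{-2}$. It follows that
$$\mathrm{TV}(\mathbb E\,\mu(\Psi^*),p)\le CK^{-1/3}.\tag{B.1}$$
Now sum the ideal entries that are at most $K$, and divide by $K$. This is a sum of independent variables in $[0,1]$ with total mean $2\ell/3$. By Chernoff's bound, it exceeds $3\ell$ with probability at most $1/K$.

**Step 2: Quiet Terms.** Let $S^{\rm q}$ be their contribution to $S$. We have $\mathbb E[z_k(s)^2;|z_k(s)|\le a]\le2ap(s)$. Symmetry and pairwise independence give
$$\mathbb E\|S^{\rm q}\|^2\le2Ka=2K^{5/3}.$$
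The sum of the quiet magnitudes has mean at most $KL$ and variance at most $2Ka$. It exceeds $2KL$ with probability at most $2K^{-1/3}$.

**Step 3: Learned Field.** By Steps 1 and 2, the following hold outside an event of probability $CK^{-1/3}$. Each row has at most one loud term, $\|\Psi^*\|\ge K/\ell$, and
$$0<\rho\le\frac{2KL+3K\ell+\|\Psi^*\|^2/K}{KL}\le4+\frac{\|\Psi^*\|^2}{K^2}\le5\ell^2\,\frac{\|\Psi^*\|^2}{K^2}.$$
In that case $\Psi^*=\Psi(S-S^{\rm q})$, and $\widehat u$ has the same readout as $KL\rho\,\widehat u$. Lemma B.1 yields
$$H^2\big(\mu(\Psi(\widehat u)),\mu(\Psi^*)\big)\le C\,\frac{K^2L^2\rho^2\|\widehat u-u\|^2+\|S^{\rm q}\|^2}{\|\Psi^*\|^2}\le C\ell^2\Big(L^2\rho\|\widehat u-u\|^2+\frac{\|S^{\rm q}\|^2}{K^2}\Big).$$
Take expectations, use joint convexity of $H^2$, and combine with (B.1). □

### B.2 Main Proof of Theorem 3.1

Let $\widetilde q$ have block conditionals $\widetilde p=(1-1/K)\widehat p+p/K$. Then $\mathrm{TV}(\widetilde q,\widehat q)\le N/K$ and $p/\widetilde p\le K$. The elementary inequality $x\log x-x+1\le(2+\ell)(\sqrt x-1)^2$ on $[0,K]$ gives
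$$\mathrm{KL}(p\|\widetilde p)\le(2+\ell)H^2(p,\widetilde p)\le(2+\ell)H^2(p,\widehat p).$$
The conditional risks, averaged over prefixes from $q$ and summed over blocks, total $N\mathcal R_q(\widehat u)$. The KL chain rule and Lemma B.2 imply
$$H^2(q,\widehat q)\le2\mathrm{KL}(q\|\widetilde q)+4N/K\le C\ell^3N\big(L^2\mathcal R_q(\widehat u)+K^{-1/3}\big).$$
Now use $L\le C\ell d/N$. Finally, $u$ is an explicit function of $\omega$ and $p$, and $2^b-1$ next-bit calls determine $p$. □

## C Proof of Theorem 4.1

### C.1 Preliminaries

The following notation is also used in Appendix D. Run the kernel of the scheme on uniform data. Let $\nu$ be the law of $X$, let $\pi_x$ be the posterior of $Y$ given $X=x$, and let $\bar V_x(y)=\mathbb E[V\mid X=x,Y=y]$. Choose versions for which $\pi_x$ is a probability vector and $\|\bar V_x(y)\|\le1$ for every $x$. If $q$ has density $f$ relative to the uniform law, then $(X,Y)$ has law $\nu(\mathrm dx)\pi_x(y)f(y)$.

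### C.2 Main Proof of Theorem 4.1

**Step 1: Hard Distribution.** Let $n=\lfloor d/4\rfloor$ and $\lambda=16\delta^2\le1$. Independently for each $y$, set $r(y)=2^k$ with probability $2^{-k}/n$ for $n<k\le2n$, and $r(y)=0$ otherwise. Then $\mathbb Er(y)=1$ and $\Pr[r(y)>0]\le2^{-n}$. Take $q\propto1+\lambda r$.

The average $\bar r$ of $r$ has variance at most $2^{-2n}$. Hence $\bar r\ge1/2$ with probability at least $3/4$. In that case $q(r>0)\ge\lambda/3\ge4\delta^2$, so $H(\widehat q,q)\le\delta$ forces $\widehat q(r>0)\ge\delta^2$.

**Step 2: An Uninformative Field.** Let $z_x(y)=\lambda\pi_x(y)r(y)$ and $h=n\eta^2/(32\lambda)$. Call $x$ *revealing* if $\max_yz_x(y)>h$, and put $z'=z\mathbf 1\{z\le h\}$. Summing geometric series gives, for each $x$,
$$\Pr[x\text{ is revealing}]\le\frac{2\lambda}{nh},\qquad\sum_y\mathbb E\,z'_x(y)^2\le\frac{2\lambda h}n .$$
Let $\bar u(x)$ be the average of $\bar V_x(y)$ with weights proportional to $\pi_x(y)+\mathbb Ez'_x(y)$. It does not depend on $r$. Define $\widehat u=u_q$ at revealing inputs and $\widehat u=\bar u$ elsewhere.

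Put $Z_x=1+\sum_yz_x(y)\ge1$. The density of $X$ relative to $\nu$ is at most $Z_x$. At an input that is not revealing,
$$u_q(x)-\bar u(x)=Z_x^{-1}\sum_y\big(z'_x(y)-\mathbb Ez'_x(y)\big)\big(\bar V_x(y)-\bar u(x)\big).$$
The summands are independent and centered. Therefore $\mathbb E\,\mathcal R_q(\widehat u)\le8\lambda h/n=\eta^2/4$.

**Step 3: Counting Evaluations.** With probability at least $1/2$, both $\mathcal R_q(\widehat u)\le\eta^2$ and $\bar r\ge1/2$. By soundness, the output satisfies $r>0$ with overall probability at least $\delta^2/2$.

The run on $\bar u$ is independent of $r$. It agrees with the run on $\widehat u$ unless one of its $M$ inputs is revealing. Thus
$$\frac{\delta^2}2\le2^{-n}+\frac{64\lambda^2M}{n^2\eta^2}.$$
For large $d$ we have $2^{-n}\le\delta^2/4$, which gives $M\ge2^{-16}(n\eta/\delta)^2$. □

## D Proof of Theorem 4.2

We construct a field by beam search in a random tree. It fits the training pairs almost as well as any small field, but each evaluation explores only a few new levels.

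### D.1 Preliminaries

**Tree Model.** A data point consists of $D\ge2$ blocks of $B$ bits. A node of depth $j$ is a prefix of $j$ blocks. Each node $v$ of depth $1,\dots,D-1$ has an independent uniform label
$$F(v)=(k_v,s_v)\in[B]\times\{0,1\}^B .$$
Under $q_F$, the first block is uniform. After prefix $v$, the next block copies the first $k_v$ bits of $s_v$, and its other bits are fair. One label therefore answers any next-bit query.

Let $r_v(s)$ be the density of this block relative to the uniform law, with $r_\emptyset=1$. For labeled $v$, each fixed $s$ and each $k\in[B]$,
$$\mathbb E[r_v(s);\,r_v(s)=2^k]=1/B,\qquad\mathbb E\,r_v(s)=1,\qquad\Pr[r_v(s)>0]\le1/B.\tag{D.1}$$
For an input $x$ and a node $v=(v_1,\dots,v_j)$, define the weight
$$w(v)=\pi_x(v)\prod_{i<j}r_{v_{\le i}}(v_{i+1}),$$
where $\pi_x(v)$ is the posterior mass of the prefix. Let $\mathbb E_0$ denote expectation over independent $F$ and $x\sim\nu$. The actual law of $(F,X,Y)$ satisfies
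$$\mathbb E\,\phi(F,X,Y)=\mathbb E_0\sum_yw(y)\phi(F,x,y).\tag{D.2}$$

**Beam Field.** Fix $\alpha\in(0,1)$ and start from $\mathcal S_0=\{\emptyset\}$. At depth $j<D$, let $m_j=\sum_{v\in\mathcal S_j}w(v)$.

- If $m_j<\alpha\max_{i\le j}m_i$, stop.
- Otherwise read the labels of $\mathcal S_j$. Let $\mathcal S_{j+1}$ consist of their children with weight at least $\alpha m_j/Q$, and discard the other children.

The *frontier* consists of the discarded nodes and the last beam. Each leaf lies below exactly one frontier node, possibly itself. No label at or below a frontier node has been read. Define
$$\widehat u_F(x)=\frac{\sum_{v\in\text{frontier}}w(v)\sum_{y\succeq v}\pi_x(y\mid v)\bar V_x(y)}{\sum_{v\in\text{frontier}}w(v)},$$
with value zero if the denominator vanishes. Set $m_j=0$ at depths that are not reached.

### D.2 Auxiliary Lemmas

Write $\mathcal L(g)=\mathbb E\|V-g^F(X)\|^2$, where the expectation includes $F$.

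**Lemma D.1** (The Beam Field Fits Well). Every algorithm $g$ with at most $Q$ calls and $\|g\|\le1$ satisfies $\mathcal L(\widehat u)\le\mathcal L(g)+16\alpha D$.

*Proof.* Let $\mathcal H$ consist of $x$ and the labels read by the search. Under $\mathbb E_0$, given $\mathcal H$, the unread labels remain independent and uniform. For a frontier node $v$, set
$$A_v=\sum_{y\succeq v}w(y)\big(\bar V_x(y)-\widehat u_F(x)\big),\qquad\bar A_v=\mathbb E_0[A_v\mid\mathcal H].$$
By (D.1), $\mathbb E_0[w(y)\mid\mathcal H]=w(v)\pi_x(y\mid v)$. Hence $\sum_v\bar A_v=0$ and $\mathbb E_0[\|A_v-\bar A_v\|\mid\mathcal H]\le4w(v)$. Equation (D.2) gives
$$\mathbb E\langle V-\widehat u,\widehat u\rangle=0,\qquad\mathbb E\langle V-\widehat u,g\rangle=\mathbb E_0\sum_v\langle A_v-\bar A_v,g\rangle .$$

Let $I_v$ indicate that $g$ reads a label at or below $v$. The first such call is decided before any of these labels is seen. Therefore $I_v$ and $(1-I_v)g$ do not depend on these labels. Given $\mathcal H$, the vector $A_v$ depends only on them. It follows that
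$$\mathbb E\langle V-\widehat u,g\rangle\le4\,\mathbb E_0\sum_vI_vw(v).$$

Leaves have $I_v=0$. At most $Q$ discarded nodes have $I_v=1$, and each weighs at most $(\alpha/Q)\sum_{j<D}m_j$. A stopped beam weighs at most $\alpha\sum_{j<D}m_j$ in total. Since $\mathbb E_0m_j\le1$, the last display is at most $8\alpha D$. Finally,
$$\mathcal L(g)=\mathcal L(\widehat u)+\mathbb E\|\widehat u-g\|^2-2\,\mathbb E\langle V-\widehat u,g\rangle\ge\mathcal L(\widehat u)-16\alpha D.\qquad\square$$

**Lemma D.2** (The Beam Is Shallow). Let $\Lambda\ge1$ and $B\ge2+2\log_2(\Lambda Q/\alpha)$. Fix $x$, a depth $j\ge1$, and all labels of depth less than $j$. The search reads a label of depth $j+J$ with probability at most $J/\Lambda+2^{-J}/\alpha$.

*Proof.* Suppose the search expands depth $i\ge j$, and condition on shallower labels. The children have expected total weight $m_i$. Call it a *jump* if some child weighs more than $\Lambda m_i$. A jump has probability at most $1/\Lambda$.

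A child $vs$ weighs $w(v)\pi_x(s\mid v)r_v(s)$. At most $B/2$ of the values $r_v(s)=2^k$ put this weight in $[\alpha m_i/Q,\Lambda m_i]$. By (D.1),
$$\mathbb E[m_{i+1};\text{ no jump}]\le m_i/2 .$$
Iterating gives $\mathbb E[m_{j+J};\text{ no jump since depth }j]\le2^{-J}m_j$. Reading depth $j+J$ requires $m_{j+J}\ge\alpha m_j>0$. Apply Markov's inequality and a union bound over jumps. □

To allow weights that depend on $F$, we use the following published result.

**Lemma D.3** (Presampling, Lemma 1 of [Coretti et al., 2018]). Let $F$ be a uniform function between finite sets, and let $a(F)$ consist of $S$ bits. Fix $\epsilon>0$ and $P\in\mathbb N$. There is a random function $F^\sharp$ that, given $a(F)$, is a mixture of functions fixed on at most $P$ inputs and uniform elsewhere, with the following property. An algorithm that receives $a(F)$ and makes $T<P$ calls distinguishes $F$ from $F^\sharp$ with advantage at most $(S+\log_2(1/\epsilon))T/P+\epsilon$.

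**Proposition D.1** (An Accurate Field That Fails). There is a constant $C_0$ such that the following holds. Suppose a scheme has size $Q$ at accuracy $\eta$ in the tree model, and
$$B\ge C_0\log(QMD/\eta),\qquad D\ge C_0N\log(MD/\eta).$$
Then for a suitable $\alpha$, $\mathcal R_{q_F}(\widehat u_F)\le\eta^2$ with probability at least $1/2$. Yet the sampler using $\widehat u_F$ lands in the support of $q_F$ with overall probability at most $0.03$.

*Proof.* Set
$$\epsilon=\frac{\eta^2}{100},\quad\alpha=\frac\epsilon{2D},\quad P=\Big\lceil\frac{(Q+\log_2(1/\epsilon))(Q+D)}\epsilon\Big\rceil,\quad J=\Big\lceil\log_2\frac{100M}\alpha\Big\rceil,\quad\Lambda=100MJ .$$
For large $C_0$, Lemma D.2 applies, $B\ge100$, $P2^{-B}\le\epsilon$, and $NJ\le D-2$.

**Step 1: Accuracy.** Let $a(F)$ select the best algorithm in Definition 2.2. Project its output onto the unit ball, which cannot increase its risk. Consider the test that samples $Y\sim q_F$, forms $(X,V)$, runs $g_a$, and accepts with probability $\|V-g_a(X)\|^2/4$. It makes at most $Q+D$ calls. By Lemma D.3, replacing $F$ by $F^\sharp$ changes the loss by at most $8\epsilon$.

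Fix $a$ and a component of the mixture. Realize $F^\sharp$ by overwriting at most $P$ labels of a fresh uniform $F$. The samples from $q_F$ and $q_{F^\sharp}$ can be coupled to agree unless their first block begins an overwritten node. This has probability at most $P2^{-B}$, so it changes the loss by at most $4\epsilon$. Also, $g_a^{F^\sharp}$ is a fixed algorithm making at most $Q$ calls to $F$. Lemma D.1 applies to it and costs a further $8\epsilon$.

Averaging over $a$ and the mixture gives $\mathcal L(\widehat u)\le\mathcal L(g_{a(F)})+20\epsilon$. Subtracting the loss of the exact field yields
$$\mathbb E\,\mathcal R_{q_F}(\widehat u_F)\le\eta^2/4+20\epsilon\le\eta^2/2 .$$
Markov's inequality proves the first claim.

**Step 2: Failure.** Let $j_i=1+iJ$. Consider a mock run that, in round $i$, answers zero whenever the search would read depth $j_i$. By induction, its inputs in round $i$ depend only on its coins and on labels of depth less than $j_{i-1}$. By Lemma D.2, the mock and true runs differ with probability at most $M(J/\Lambda+2^{-J}/\alpha)\le0.02$.

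Since $j_N\le D-1$, the mock output is independent of the labels of depth $D-1$. By (D.1), its last block is allowed with probability at most $1/B\le0.01$. □

**Remark D.1.** Since $m_{j+1}\le2^Bm_j$, each beam has at most $2^BQ/\alpha$ nodes. For the smallest permitted $B$, the failing field itself makes only $(QMD/\eta)^{O(1)}$ calls.

### D.3 Main Proof of Theorem 4.2

Take $B=\lceil C_0\log(QMd/\eta)\rceil$ and $D=\lfloor d/B\rfloor$. If $D<2$, the claim is immediate. Otherwise pad the tree model with zeros. The scheme has size $Q$ in this model.

Suppose $D\ge C_0N\log(Md/\eta)$. By Proposition D.1 and soundness, the output lies in the support with probability at least $1/4$. This contradicts the bound $0.03$. Therefore $d/(2B)\le D<C_0N\log(Md/\eta)$. □

## E Proof of Theorem 4.3

We encode the tree model so that Gaussian observations reveal its blocks in order.

### E.1 Auxiliary Lemmas

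Information is measured in bits in this appendix.

**Lemma E.1** (Random Coding [Shannon, 1957, Hayashi, 2006, Cuff, 2013]). Let a channel map a uniform $S\in\{0,1\}^n$ to $O$, and put $\imath=\log_2(2^n\Pr[S\mid O])$. Draw $2^\kappa$ independent uniform codewords and send a uniformly chosen one. For every $g>0$:

1. Its index can be decoded with expected error at most $\Pr[\imath\le\kappa+g]+2^{-g}$.
2. The output law given the codebook is within expected total variation $\Pr[\imath>\kappa-g]+2^{-g/2}$ of the law of $O$.

Let $\mathrm{Enc}$ be a randomized encoder of independent uniform messages $U_1,U_2,\dots$. Write $O_\lambda=e^\lambda\mathrm{Enc}(U)+N(0,I)$. If $\lambda\le\lambda'$, then $O_\lambda$ can be simulated from $O_{\lambda'}$.

**Definition E.1** (Staged Code). The encoder is *$\epsilon$-staged* if there are a width $h>0$ and levels $a_{j+1}\ge a_j+2h$ such that, for every $j$:

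- **(R)** The messages $U_{\le j}$ can be recovered from $O_{a_j+h}$ with error at most $\epsilon$.
- **(S)** The law of $(U,O_{a_j})$ is within total variation $\epsilon$ of a law in which $U$ is uniform and the observation is generated from $U_{<j}$ alone.

**Lemma E.2** (Many Stages). Fix $A\ge1$. For large $d$ and $2\le D\le d$, there is a $d^{-2A-2}$-staged code for $D$ one-bit messages with values in $[-1,1]^{d'}$, where
$$d'\le D^2\Gamma,\qquad\Gamma:=\exp\big(C_A\sqrt{\log d\,\log\log d}\big).$$
All $a_j+h$ are at most a universal constant $\lambda_*$.

*Proof.* Let $s=\lceil\sqrt{\log d/\log\log d}\,\rceil$ and $\beta=\lceil D^{1/s}\rceil$. We work with messages of $\beta$ bits. List all message bits in order as $S_1,S_2,\dots$, and let
$$I_i(\lambda)=I(S_i;O_\lambda\mid S_{<i}).$$
This function is nondecreasing. Call an encoder with levels spaced as above a *ladder* if every bit $i$ of every message $j$ satisfies
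$$I_i(a_j)\le1/4,\qquad I_i(a_j+h)\ge3/4 .$$
Sending one message as $\beta$ signs is a ladder, with universal $a_1$ and $h$. Every $0.01$-staged code is also a ladder. Indeed, (R) gives the second inequality by Fano's inequality. Under (S), any guess of $S_i$ from $(S_{<i},O_{a_j})$ errs with probability at least $0.49$. The conditional entropy is at least twice the optimal error, which gives the first inequality.

We now turn a ladder with $m$ messages into a staged code with $m\beta$ messages.

**Step 1: Delayed Copies.** Let $p=\beta\lceil C_A\log d\rceil\ge16\beta$, $n=4\beta p$, and $\sigma=2h/n$. Use $n$ copies of the ladder, scaling copy $l\in\{0,\dots,n-1\}$ by $e^{-l\sigma}$. *Column $i$* is the string formed by the $i$-th input bit of every copy. With uniform columns, the information about column $i$ given earlier columns is
$$G_i(\lambda)=\sum_{l=0}^{n-1}I_i(\lambda-l\sigma).$$
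Let $h'=p\sigma=h/(2\beta)$. If $i$ is the $k$-th bit of message $j$, put $a_i'=a_j+h+2(k-1)h'$. These levels are spaced by at least $2h'$. The sum telescopes:
$$G_i(a'_i+h')-G_i(a'_i)=\sum_{l=1}^pI_i(a_i'+l\sigma)-\sum_{l=n-p}^{n-1}I_i(a_i'-l\sigma)\ge p/2 .$$
Here every argument in the first sum is at least $a_j+h$, and every argument in the second is at most $a_j$.

**Step 2: Outer Codes.** Set $\kappa_i=\lceil G_i(a_i')+p/8\rceil$, so that $\kappa_i+\beta\le G_i(a_i'+h')-p/4$. For each $i$, draw an independent uniform codebook in $\{0,1\}^n$. Index it by a new $\beta$-bit message $U_i$ and $\kappa_i$ private random bits. The selected word becomes column $i$.

Consider the channel from column $i$ to the earlier columns and the observation, with all other columns uniform. Its information density is a sum of $n$ independent terms and has mean $G_i(\lambda)$. Each term is at most $1$ and is below $-x$ with probability at most $2^{-x}$. Bernstein's inequality bounds a deviation of $p/16$ by $2e^{-cp/\beta}$.

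Apply Lemma E.1 with $g=p/16$. Part 1 applies to the whole codebook at level $a_i'+h'$. Part 2 applies to the $2^{\kappa_i}$ words of a fixed message at level $a_i'$. Both errors are at most $Ce^{-cp/\beta}$.

**Step 3: Recovery and Secrecy.** For (R), simulate the levels $a_i'+h'$ for $i\le j$ and decode the columns in order. Averaged over the other codebooks, the other columns are uniform and independent of codebook $i$. So part 1 bounds the probability that the first error occurs at $i$.

For (S), replace the columns $i\ge j$ by uniform strings, starting with the last. When column $i$ is replaced, later columns are already uniform. By convexity, we may condition on the earlier columns, which are uniform after averaging over their codebooks. Since $a_j'\le a_i'$, part 2 bounds the expected change in the observation law given $U$.

We always have $m\beta\le\beta^s\le d^2$. The expected sum of all errors in (R) and (S) is therefore at most $Cd^4e^{-cp/\beta}\le d^{-2A-2}$. Fix codebooks that attain this bound.

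**Step 4: Iteration.** After $s$ rounds we have $\beta^s\ge D$ messages, in dimension
$$\beta n^s\le2d^{1/s}D^2\big(16\lceil C_A\log d\rceil\big)^s\le D^2\Gamma .$$
The quantity $\max_ja_j+2h$ never increases, which gives $\lambda_*$. Keep the first bit of each of the first $D$ messages, and treat the other bits as private randomness. This preserves (R) and (S). □

### E.2 Main Proof of Theorem 4.3

Let $B=\lceil C_A\log Q\rceil$, with $C_A$ large enough for Proposition D.1, and let $D=\lfloor\sqrt{d/(B\Gamma)}\rfloor$. If $D<2$, part 3 is immediate and a point mass satisfies parts 1 and 2.

Otherwise, draw $U=(U_1,\dots,U_D)$ from the tree model. Encode each of the $B$ bit positions with an independent copy of the code in Lemma E.2, and pad with zeros. This defines $Y\sim q_F$. By (D.1), $U$ is uniform after averaging over $F$. Thus (R) and (S) hold for whole blocks with error $\epsilon=Bd^{-2A-2}\le d^{-2A-1}$.

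**Part 1.** Sampling $U$ takes $D-1\le\sqrt d$ calls.

**Part 2.** At a fixed time, the input of a Gaussian scheme is equivalent to $O_\lambda$ for some $\lambda\in[-\infty,\infty]$. Let $j$ count the levels with $a_i+h\le\lambda$. Then $U_{\le j}$ can be recovered with error $\epsilon$. By (S) at index $j+2$, the law of $(F,U,O_\lambda)$ is within $\epsilon$ of a law $P'$ in which the observation is generated from $U_{\le j+1}$ by a known kernel. If $j\ge D-1$, this holds exactly.

Under $P'$, at most $D$ calls suffice to resample $U_{>j}$ given $(F,O_\lambda,U_{\le j})$. Read the label of $U_{\le j}$, draw $U_{j+1}$ by Bayes' rule, and continue down the tree. This resampling preserves $P'$, so it changes the true law by at most $2\epsilon$. Using the decoded prefix costs another $\epsilon$. We obtain a posterior sampler for $U$ with expected total variation error at most $3\epsilon$.

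The law of $V$ given $(X,U)$ does not depend on $F$. Draw $\lceil8/\eta^2\rceil$ approximate posterior samples of $V$ and average them. The expected risk is at most $\eta^2/8+12\epsilon\le\eta^2/4$. Fixing the coins gives one algorithm with $O(D/\eta^2)$ calls.

**Part 3.** Let $\gamma_0=e^{-\lambda_*}$. Composing the encoder with the given kernel produces a scheme of size $Q$ in the tree model. For its sampler, run the given sampler, add Gaussian noise of variance $\gamma_0^2-\gamma^2$, and decode all blocks.

On an exact sample from $q_F*N(0,\gamma^2I)$, this decoding fails with average probability at most $\epsilon$. Suppose $D\ge C_0N\log(MD/\eta)$. Proposition D.1 and the assumed guarantee then put the decoded output in the tree's support with probability at least $1/4-\epsilon>0.03$, a contradiction. Therefore
$$\frac12\sqrt{\frac d{B\Gamma}}\le D\le C_AN\log d .$$
Squaring and enlarging $C_A$ proves the theorem. □
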